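\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\f}{\mathfrak f}
\newcommand{\h}{\mathfrak h}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\ugamma}{\underline{\gamma}}
\newcommand{\ang}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Del}{Del}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}

\subjclass[2020]{53C17, 49K30}
\keywords{Length minimizers, iterated tangents, Carnot groups, sub-Riemannian geometry}

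\begin{document}

\title[Iterated blow-ups of geodesics]{Logarithmically many blow-ups straighten Carnot--Carath\'eodory geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that blowing up a length minimizer halves the step: at a point of step at most $2m+2$ of any Carnot--Carath\'eodory space, every blow-up minimizes length in the free Carnot group of step $m$. Consequently, at a point of step $s\ge2$, all tangents become lines after $\lceil\log_2\frac{s+4}5\rceil$ iterations. The best previous bound was $s-1$. We also show that the threshold $2m+2$ is optimal for infinitely many $m$, and that logarithmically many iterations are necessary when each tangent may be taken at any point of the preceding one.
\end{abstract}

\maketitle

\section{Introduction}

Consider a connected smooth manifold $M$ with a family $\mathcal X=\{X_1,\dots,X_r\}$ of smooth, pointwise independent vector fields whose iterated brackets span every tangent space. Such a pair is a \emph{Carnot--Carath\'eodory (CC) structure}. Its \emph{step} at $x$ is the least $s$ for which the brackets of length at most $s$ span $T_xM$. A Lipschitz curve $\gamma:I\to M$ is \emph{horizontal}, with \emph{control} $h\in L^\infty(I,\R^r)$, if
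\[
\dot\gamma=\sum_{i=1}^r h_iX_i(\gamma)\qquad\text{a.e. in }I.
\]
Its length is $L(\gamma):=\int_I|h|\,dt$, and it is a \emph{length minimizer} if no horizontal curve with the same end-points is shorter. Arclength parametrization means $|h|=1$. We call a primitive $\ugamma:I\to\R^r$ of $h$ the \emph{trace} of $\gamma$, and we reserve the word \emph{path} for Lipschitz curves in Euclidean spaces.

Length minimizers can be abnormal \cite{Mon}, and it is now known that they can be singular. The first non-smooth example is in \cite{CJM}. Interior singularities were found in \cite{RSS}, and controls with arbitrarily small H\"older exponent in \cite{CLN}. Le Donne and Lokutsievskiy \cite{LL} report an example of Wang and Zelenko with discontinuous velocity, and announce a non-differentiable minimizer in step $7$. In the positive direction, they prove Besov estimates in every step and $C^{1,1/8}$ regularity up to step $5$ (step $6$ for Carnot groups). They also announce a result giving $C^1$ regularity in one further step.

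The results valid at every point and in every step concern blow-ups. Corners were excluded by Hakavuori and Le Donne \cite{HL16}, after \cite{LM}. Monti, Pigati and Vittone \cite{MPV} proved that the tangent cone $\Tan(\gamma;t)$ always contains a horizontal line. Hakavuori and Le Donne \cite{HL23} then showed that every tangent to a minimizer in a Carnot group of step $s$ is still minimizing in the quotient of step $s-1$. They deduced that, in a CC structure of step $s$, all $(s-1)$ times iterated tangents are lines. In this paper we replace the loss of one step with the loss of half of the steps, and we show that this is the true rate.

Let $p:I\to\R^r$ be a path and $t$ an interior point of $I$. A \emph{blow-up} of $p$ at $t$ is a locally uniform limit on $\R$ of paths
\begin{equation}\label{eq:blow}
\tau\mapsto\frac{p(t_i+\eta_i\tau)-p(t_i)}{\eta_i},\qquad t_i\to t,\quad\eta_i\downarrow0.
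\end{equation}
It is a \emph{tangent}, or $1$-fold tangent, if $t_i=t$ for all $i$. The elements of $\Tan(\gamma;t)$ are the curves of the nilpotent approximation driven by the tangents of $\ugamma$ at $t$, see \cite{MPV2}. A \emph{$(k+1)$-fold tangent} is a tangent, at an arbitrary time, of a $k$-fold tangent. A \emph{line} is a path with constant velocity. Our main result is the following.

\begin{theorem}\label{thm:log}
Let $\gamma:[-T,T]\to M$ be a length minimizer parametrized by arclength, let $t\in(-T,T)$ and $k\ge1$. Assume that the step at $\gamma(t)$ is at most $5\cdot2^k-4$, or that $M$ is a Carnot group of step at most $5\cdot 2^k-3$. Then every $k$-fold tangent of $\ugamma$ at $t$ is a line.
\end{theorem}

For instance, two iterations suffice up to step $16$ and ten up to step $5116$. A tangent at time $0$ of a tangent is again a tangent, so Theorem \ref{thm:log} contains the theorem of \cite{MPV}. The case $k=1$ also follows from the results proved or announced in \cite{LL}.

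Let $\F_{r,m}$ be the free Carnot group of rank $r$ and step $m$. A path in $\R^r$ is \emph{$m$-minimizing} if its horizontal lift to $\F_{r,m}$ minimizes length on every compact interval. The condition gets stronger as $m$ decreases. We obtain Theorem \ref{thm:log} by iterating our second result.

\begin{theorem}\label{thm:half}
Let $\gamma$ be a length minimizer parametrized by arclength, $t$ an interior time and $m\ge1$. Assume that the step at $\gamma(t)$ is at most $2m+2$, or that $M$ is a Carnot group of step at most $2m+3$. Then every blow-up of $\ugamma$ at $t$ has unit speed and is $m$-minimizing.
\end{theorem}

Both theorems are sharp, in the following sense.

\begin{theorem}\label{thm:sharp}
(i) There is a constant $C$ such that, for every $k\ge1$, some Carnot group of step at most $C^k$ contains an arclength parametrized minimizer whose trace has a $k$-fold tangent that is not a line.

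(ii) For infinitely many $m$, some CC structure of step at most $2m+3$ contains an arclength parametrized minimizer whose trace has a tangent that is not $m$-minimizing.
\end{theorem}

Thus the number of iterations needed to straighten all minimizers in step $s$ has exact order $\log s$. We do not determine the best constant. In \cite{HL23} all tangents after the first are taken at time $0$. Theorem \ref{thm:log} covers that convention, whereas Theorem \ref{thm:sharp}(i) uses the freedom to choose the time.

Let us outline the proofs. Put $j=m+1$. If a blow-up is not $m$-minimizing, we can gain length of order $\eta$ at scale $\eta$ while moving the end-point by only $O(\eta^j)$. The square of this error has weight $2j$, so in step at most $2j$ restoring the end-point is an almost linear problem, which we solve in all layers at once (Sections \ref{sec:sig} and \ref{sec:cor}). The commutator devices we use come from \cite{LM,HL16,MPV}. The flag of transported brackets and corrections along a basis adapted to it appear in \cite[Section 2]{LL}.

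For Theorem \ref{thm:sharp} we start from an infinite minimizer that is straight outside a compact set. We concatenate shrinking copies of it, separated by ``checkpoints'' that every competitor must almost pass through. The main task is to make the result an infinite minimizer of the same kind while multiplying the step only by a constant (Sections \ref{sec:bump} and \ref{sec:chain}). Constraining competitors by the integral of a square is an idea of \cite{LS}, also used in \cite{CJM}. Chains of such constraints, combined with repeated integration by parts and with an Euler equation prescribing a power function, appear in \cite{CLN}. The three theorems are proved in Section \ref{sec:proofs}.

\section{Signatures, transported brackets and first consequences}\label{sec:sig}

We recall some standard facts, see \cite[Chapter 7]{FV}. Let $\f=\bigoplus_{w\ge1}\f_w$ be the free Lie algebra over $\f_1=\R^r$. We realize $\F_{r,s}$ as $\exp(\f_1\oplus\dots\oplus\f_s)$ in the tensor algebra truncated at degree $s$. We write $g_w$ for the component of degree $w$ of $g$, and $\delta_\lambda$ for the dilations. A horizontal lift of a path $q$ solves $dG=G\,dq$. The final value of the lift starting at $1$ is the \emph{signature} $S_s(q)$, whose coordinates are the iterated integrals of $q$ of order at most $s$.

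The signature is multiplicative under concatenation, is inverted by reversal, and satisfies $S_s(\lambda q)=\delta_\lambda S_s(q)$. It is continuous under uniform convergence with bounded Lipschitz constants. The CC distance $d(1,g)$ is the least length of a path with signature $g$, and it is comparable to $\max_{w\geq1}|g_w|^{1/w}$. An \emph{$s$-competitor} of a path is a path with the same initial point and the same $S_s$.

In this section and the next, $X_1,\dots,X_r$ are smooth compactly supported vector fields on $\R^n$. Substituting them for the generators, we regard each $Z\in\f$ as a vector field. The time-one flow of a field $Z$ is $e^Z$. Estimates for vector fields hold in every $C^l$ norm, and estimates for maps hold in the uniform norm. Let $\Phi_q$ be the diffeomorphism obtained by solving $\dot y=\sum_i\dot q_iX_i(y)$. Taylor expansion gives the classical formulas
\begin{gather}
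\Phi_q=e^Z+O(L(q)^{s+1})\qquad\text{if }S_s(q)=\exp Z,\label{eq:chen}\\
e^{W_N}\circ\dots\circ e^{W_1}=e^W+O(\lambda^3),\qquad W:=\sum_lW_l+\frac12\sum_{l<l'}[W_l,W_{l'}],\label{eq:bch}
\end{gather}
valid for $L(q)\le1$ and for a bounded number of fields $W_l=O(\lambda)$, $\lambda\le1$.

Let $\gamma:[-T,T]\to\R^n$ be horizontal with control $h$, $|h|=1$. Fix $t_0\in(-T,T)$ and put $x_0:=\gamma(t_0)$. Let $P_t$ be the flow of $\sum_ih_iX_i$ from time $t_0$ to time $t$.

\begin{definition}
For $Y\in\f$ let $Y^t:=P_t^*Y$ be the pull-back of $Y$, and set
\[
V_w:=\operatorname{span}\{Y^t(x_0):\ |t|\le T,\ Y\in\f_1\oplus\dots\oplus\f_w\}\subseteq\R^n.
\]
Let $\mathcal C\subset\R^r$ be the set of limits of sequences $h(a_i)$, where $a_i\ne t_0$ are Lebesgue points of $h$ tending to $t_0$. Let $\h=\bigoplus_w\h_w$ be the subalgebra of $\f$ generated by $\mathcal C$.
\end{definition}

The distance of $h(a)$ from $\mathcal C$ tends to $0$ as $a\to t_0$ through Lebesgue points. Hence every blow-up of $\ugamma$ at $t_0$ takes values in $\h_1$.

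\begin{lemma}\label{lem:V}
Let $a$ be a Lebesgue point of $h$ and $Y\in\f_w$.
\begin{enumerate}
\item[(i)] As $b\downarrow a$, $(Y^b-Y^a)/(b-a)\to[h(a),Y]^a$. In particular $[h(a),Y]^a(x_0)\in V_w$.
\item[(ii)] As $b\downarrow a$, $\dist([Y^a,Y^b](x_0),V_{2w+1})=o((b-a)^2)$.
\item[(iii)] $Z(x_0)\in V_w$ for every $Z\in\h_{w+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from $\frac d{dt}Y^t=[h(t),Y]^t$. Using this identity twice we get, with $\xi:=h(a)$,
\[
Y^b=Y^a+[\ugamma(b)-\ugamma(a),Y]^a+\tfrac12(b-a)^2[\xi,[\xi,Y]]^a+o((b-a)^2).
\]
Take the bracket with $Y^a$ and evaluate at $x_0$. The second term gives an element of $V_{2w+1}$ by definition. So does the third, by (i) and the consequence $[Y,[\xi,[\xi,Y]]]=[\xi,[Y,[\xi,Y]]]$ of the Jacobi identity. This proves (ii). Letting $a\to t_0$ in (i) gives $[\xi,Y](x_0)\in V_w$ for all $\xi\in\mathcal C$, whence (iii).
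\end{proof}

\section{Shortening and correction of the end-point}\label{sec:cor}

\begin{proposition}\label{prop:half}
Assume that $\gamma$ minimizes length among the horizontal curves contained in a neighbourhood of its image, and that $V_{2j}=\R^n$ for some $j\ge2$. Then every blow-up $\kappa$ of $\ugamma$ at $t_0$ has unit speed and is $(j-1)$-minimizing.
\end{proposition}

\begin{proof}
Since $\kappa$ is $1$-Lipschitz, both claims follow if we exclude the existence of a compact interval $J$ and a $(j-1)$-competitor $q$ of $\kappa|_J$ with $c:=|J|-L(q)>0$. Suppose that they exist. Projecting orthogonally, we may assume that $q$ lies in $\h_1$. Then
\[
S_{2j}(q)\,S_{2j}(\kappa|_J)^{-1}=\exp Z,\qquad Z=Z_j+\dots+Z_{2j},\quad Z_w\in\h_w.
\]
Write $Z_j=\sum_{\nu=1}^N[\xi_\nu,Y_\nu]$ with $\xi_\nu\in\mathcal C$ and $Y_\nu\in\h_{j-1}$.

\medskip
\emph{Step 1: choice of the times.} Choose a basis $v_l=U_l^{s_l}(x_0)$ of $\R^n$, with $U_l\in\f_{w_l}$ and $w_l\le2j$, such that $V_w=\operatorname{span}\{v_l:w_l\le w\}$ for all $w$. By continuity we can take $s_l\neq t_0$.

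For each $i$ choose disjoint intervals $[a_\nu,b_\nu]$, $1\le\nu\le N$, containing neither $t_0$ nor any $s_l$. We require that $a_\nu$ is a Lebesgue point, and that $a_\nu\to t_0$ and $h(a_\nu)\to\xi_\nu$ as $i\to\infty$. By Lemma \ref{lem:V} we can take $b_\nu$ so close to $a_\nu$ that
\begin{equation}\label{eq:ab}
\frac{Y_\nu^{b_\nu}-Y_\nu^{a_\nu}}{b_\nu-a_\nu}\to[\xi_\nu,Y_\nu],\qquad
\frac{\dist([Y_\nu^{a_\nu},Y_\nu^{b_\nu}](x_0),V_{2j-1})}{(b_\nu-a_\nu)^2}\to0.
\end{equation}
Keeping these intervals fixed, replace the sequence $(t_i,\eta_i)$ defining $\kappa$ by a subsequence such that $\eta_i\le(b_\nu-a_\nu)^2$ and $J_i:=t_i+\eta_iJ$ misses all $[a_\nu,b_\nu]$ and all $s_l$. We write $\eta:=\eta_i$ and $\rho:=\eta^j$. Asymptotic notation refers to $i\to\infty$.

Inserting a path $q'$ in $\ugamma$ at time $t$ changes the end-point $P_T(x_0)$ into $P_T(\Psi(x_0))$, where $\Psi=P_t^{-1}\Phi_{q'}P_t$. Several insertions compose in chronological order. We say that a modification \emph{acts as} a field $W$ if $\Psi=e^W+o(\rho^2)$. By \eqref{eq:chen}, inserting at time $t$ a path of length $O(\eta)$ with $S_{2j}=\exp Y$ acts as $Y^t$.

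\medskip
\emph{Step 2: the shortcut and the devices.} Let $p_i$ be the rescaling \eqref{eq:blow} of $\ugamma$, restricted to $J$. Since $S_{2j}(p_i)\to S_{2j}(\kappa|_J)$, we can append to $q$ a path of length $o(1)$ and obtain $q_i$ with $S_{2j}(q_i)=\exp(Z)S_{2j}(p_i)$. Replacing $\ugamma|_{J_i}$ by $\eta q_i$ saves length $(c-o(1))\eta$. It has the same effect on the end-point as inserting, at time $\min J_i$, the path $\eta q_i$ followed by the reversal of $\eta p_i$. So it acts as
\[
W_0:=(\delta_\eta Z)^{\min J_i}=\rho(A_0+o(1)),\qquad A_0:=Z_j.
\]

Let $\lambda_\nu:=\rho/(b_\nu-a_\nu)\le\eta^{j-1/2}$. Insert shortest paths with signatures $\exp(\lambda_\nu Y_\nu)$ at $a_\nu$ and $\exp(-\lambda_\nu Y_\nu)$ at $b_\nu$. Their length is $O(\lambda_\nu^{1/(j-1)})=o(\eta)$. Since $\lambda_\nu^3=o(\rho^2)$, by \eqref{eq:bch} this pair acts as
\[
W_\nu:=\lambda_\nu(Y_\nu^{a_\nu}-Y_\nu^{b_\nu})-\tfrac12\lambda_\nu^2[Y_\nu^{a_\nu},Y_\nu^{b_\nu}].
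\]
The bracket term is $O(\lambda_\nu^2(b_\nu-a_\nu))=O(\eta^{2j-1/2})$. Hence $W_\nu=\rho(A_\nu+o(1))$, where $A_\nu:=-[\xi_\nu,Y_\nu]$.

\medskip
\emph{Step 3: the remaining error.} Let $W$ be the field given by \eqref{eq:bch} for $W_0,\dots,W_N$ taken in chronological order. Since $A_0+\dots+A_N=0$, we have $W=o(\rho)$. We claim that
\begin{equation}\label{eq:flag}
\dist(W(x_0),V_{w-1})=o(\eta^w)\qquad\text{for }j\le w\le2j,
\end{equation}
and we check this for each summand of $W$.

In $W_0(x_0)$, the terms of degree less than $w$ lie in $V_{w-1}$. The others add up to $\eta^w(Z_w(x_0)+o(1))$, and $Z_w(x_0)\in V_{w-1}$ by Lemma \ref{lem:V}(iii). For $\nu\ge1$, the first term of $W_\nu(x_0)$ lies in $V_{j-1}$. The second is $o(\eta^{2j-1})$, which settles $w<2j$, and the case $w=2j$ is \eqref{eq:ab}. Finally, $[W_\nu,W_{\nu'}]=\rho^2([A_\nu,A_{\nu'}]+o(1))$ with $[A_\nu,A_{\nu'}]\in\h_{2j}$, so Lemma \ref{lem:V}(iii) applies again.

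It follows that the $l$-th coordinate of $W(x_0)$ in the basis $(v_l)$ is $o(\eta^{\max\{w_l,j\}})$.

\medskip
\emph{Step 4: exact correction.} For small $\theta>0$, let $Q\subset\R^n$ be the box
\[
|\tau_l|\le\theta^2\eta^{\max\{w_l,j\}}\ \text{ if }w_l<2j,\qquad|\tau_l|\le\theta\eta^{2j}\ \text{ if }w_l=2j.
\]
Given $\tau\in Q$, we also insert at each $s_l$ a path with signature $\exp(\tau_lU_l)$, obtained by dilating one of two fixed paths with signatures $\exp(\pm U_l)$. The added length is at most $C\theta^{1/(2j)}\eta$. The new end-point is $P_T(y(\tau))$, with $y$ continuous.

For large $i$ we have $|\tau|\le C\theta^2\rho$ on $Q$. The field in \eqref{eq:bch} is now $W+\sum_l\tau_lU_l^{s_l}+O(\rho|\tau|)$, and the square of its size is $o(\rho^2)+O(|\tau|^2)$. Therefore, uniformly on $Q$,
\[
y(\tau)-x_0=\sum_l\tau_lv_l+W(x_0)+O(\theta^2\rho^2)+o(\rho^2),
\]
where the constant in $O(\cdot)$ is independent of $\theta$. Use coordinates in the basis $(v_l)$. By Step 3, if $\theta$ is small and then $i$ is large, the map $\tau\mapsto\tau-(y(\tau)-x_0)$ sends $Q$ into itself. Brouwer's theorem gives $\tau\in Q$ with $y(\tau)=x_0$.

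The corresponding curve has the end-points of $\gamma$ and lies in an arbitrarily small neighbourhood of its image. Its length is at most $L(\gamma)-(c-C\theta^{1/(2j)}-o(1))\eta$. For small $\theta$ this is a contradiction.
\end{proof}

\section{Quadratic constraints and bumps}\label{sec:bump}

This section and the next are needed only for Theorem \ref{thm:sharp}.

\begin{definition}
A \emph{$j$-bump} is a $j$-minimizing path $\kappa:\R\to\R^r$ with unit speed which is not a line, and whose velocity equals a fixed unit vector $e$ outside a compact interval. The \emph{delay} of a path $q$ with respect to $e$ is $\Del(q):=\int(|\dot q|-\ang{\dot q,e})\,dt\ge0$.
\end{definition}

A \emph{quantity of degree at most $d$} assigns to each path $q$ on $[0,T]$ the function $t\mapsto\ell(S_d(q|_{[0,t]}))$, where $\ell$ is a fixed linear map. Products of quantities are quantities, and the degrees add, by the shuffle formula. Integration against a coordinate of $q$ raises the degree by one. A path and its $s$-competitors give the same final value to all quantities of degree at most $s$.

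Whenever a $2$-Lipschitz function $x:[0,T]\to\R$ is given, we set
\[
E:=\mathcal L^1(\{\dot x<1/2\}).
\]
The upper bounds in terms of $E$ below hold, with the same proofs, if $E$ is replaced by a slightly larger number. The case $E=0$ thus follows by a limit, and we assume $E>0$. We have
\begin{equation}\label{eq:E}
1\le2\dot x+5\cdot\mathbf 1_{\{\dot x<1/2\}},\qquad t'-t\le2(x(t')-x(t))+5E\quad\text{for }t<t'.
\end{equation}

\begin{lemma}\label{lem:pen}
Let $f$ be a vector-valued $\Lambda$-Lipschitz function on $[0,T]$ with $f(0)=0$. Then
\[
\|f\|_\infty^3\le3\Lambda\int|f|^2dt,\qquad\int|f|^2dt\le2\int|f|^2dx+5E\|f\|_\infty^2.
\]
In particular, $\|f\|_\infty\le15\Lambda E$ if $\int|f|^2dx=0$.
\end{lemma}

\begin{proof}
Integrate $\frac d{dt}|f|^3\le3\Lambda|f|^2$, and multiply the first inequality in \eqref{eq:E} by $|f|^2$.
\end{proof}

We apply this lemma to graphs. Let $K\ge2$ and $b-a\ge2$. Let $F$ be a vector-valued $C^{2K+2}$ function on $\R$ with $F'=0$ outside $[a,b]$, and put
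\[
\Gamma_F(x):=(x,\epsilon F^{(K)}(x)),\qquad e_0:=(1,0),\qquad\omega_F:=\sum_{i=K+1}^{2K+2}|F^{(i)}|.
\]
Let $c=(x,Y)$, defined on $[0,T]$, be a $(K+1)$-competitor of $\Gamma_F|_{[a,b]}$ with
\begin{equation}\label{eq:small}
|\dot c|\le2,\qquad\int|\dot c-e_0|^2dt\le A\epsilon^2.
\end{equation}
Define $Z_K:=Y/\epsilon$ and, for $0\le i<K$, $dZ_i=Z_{i+1}\,dx$ with $Z_i(0)=F^{(i)}(a)$. Then $Z_i$ is a quantity of degree at most $K+1-i$, and it equals $F^{(i)}(x)$ along $\Gamma_F$. Hence $Z_i(T)=F^{(i)}(b)$.

In the next lemma, constants depend on $K$, $A$, the number of components of $F$, a bound for $\|F\|_{C^{2K+2}}$ and the polynomial $P$. They do not depend on $\epsilon,a,b$. We take $\epsilon$ small in terms of the same data, so that $E\le4A\epsilon^2\le\epsilon$.

\begin{lemma}\label{lem:graph}
(i) $\max_i\|Z_i\|_\infty\le C(1+\|Z_0\|_\infty)$. If $[a,b]=[-1,2]$, then $\max_i\|Z_i\|_\infty\le C$.

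(ii) Let $P(x,z,z')$ be a polynomial map with $P(x,F,F')\equiv0$, of degree at most $d$ when $x,z,z'$ have weights $1,K+1,K$. Assume that $c$ is a $(2d+1)$-competitor. Assume also that $[a,b]=[-1,2]$, or that $P$ is independent of $x$ and $\|Z_0\|_\infty\le2$. Then there is a $C$-Lipschitz function $z$ on $x([0,T])$ with $z(a)=F(a)$ and
\[
|Z_0-z(x)|\le CE^{K-1},\qquad|P(\cdot,z,z')|\le CE^{K-1}\ \text{ a.e.}
\]

(iii) We have
\[
\frac12\int(|\dot c|^2+1)\,dt\ge L(\Gamma_F|_{[a,b]})+\frac E{32}-C\int\omega_F(x)\,|Z_0-F(x)|\,dt.
\]
Here $F$ may be replaced by any function with the same $C^{2K+2}$ bound that agrees with $F$ outside $(a,b)$.
\end{lemma}

\begin{proof}
Integration by parts gives Taylor's formula
\begin{equation}\label{eq:taylor}
Z_i(t')=\sum_{l=0}^{K-i}Z_{i+l}(t)\frac{(x(t')-x(t))^l}{l!}+\int_t^{t'}\frac{(x(t')-x)^{K-i}}{(K-i)!}\,dZ_K.
\end{equation}

(i) Fix $t$. The values $x(t')-x(t)$ cover $[0,1]$ or $[-1,0]$, and the corresponding times satisfy $|t'-t|\le3$ by \eqref{eq:E}. For these times the integral in \eqref{eq:taylor} is bounded, by \eqref{eq:small}. Taking $i=0$, the polynomial with coefficients $Z_l(t)/l!$ is bounded by $\|Z_0\|_\infty+C$ on one of these intervals, and this bounds its coefficients. If $[a,b]=[-1,2]$, then $T\le7$. So \eqref{eq:small} bounds $Z_K$, and integration bounds the other $Z_i$.

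(ii) Let $P_l(x,Z_0,\dots,Z_{l+1})$, $0\le l\le K-1$, be the successive total derivatives of $P_0:=P(x,Z_0,Z_1)$, so that $dP_l=P_{l+1}\,dx$ for $l<K-1$. They have degree at most $d$ and vanish along $\Gamma_F$. Hence $P_l(0)=0$ and $\int|P_l|^2dx=0$ along $c$. By (i), $P_{K-1}$ is $(C/\epsilon)$-Lipschitz. Applying Lemma \ref{lem:pen} $K$ times, we get $|P_0|\le CE^K/\epsilon\le CE^{K-1}$.

If $x(t)=x(t')$, then $|t-t'|\le5E$, and \eqref{eq:taylor} gives $|Z_1(t)-Z_1(t')|\le CE^{K-1}$. Let $t(y)$ be the first time at which $x=y$, and set $z(y):=F(a)+\int_a^yZ_1(t(y'))\,dy'$. Then
\[
Z_0(t)-z(x(t))=\int_0^t\big(Z_1(\tau)-Z_1(t(x(\tau)))\big)\dot x(\tau)\,d\tau.
\]
The integrand vanishes at first passage times. By the area formula, the integral of $|\dot x|$ over the other times is at most $\int|\dot x|-(b-a)\le4E$. This proves the first estimate. The second follows by evaluating $P_0$ at $t(y)$.

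(iii) Let $\nu(x)$ be the unit tangent of $\Gamma_F$ and $\beta(x)$ its $Y$-component, so that $|\beta^{(K+1)}|\le C\omega_F$. The differences $\Delta_i:=Z_i-F^{(i)}(x)$ vanish at both ends and satisfy $d\Delta_i=\Delta_{i+1}\,dx$ for $i<K$. Hence
\[
\int\ang{\nu(x),dc}-L(\Gamma_F|_{[a,b]})=\epsilon\int\ang{\beta(x),d\Delta_K}=(-1)^{K+1}\epsilon\int\ang{\beta^{(K+1)}(x),\Delta_0}\,dx.
\]
Moreover $\frac12(|\dot c|^2+1)=\ang{\nu,\dot c}+\frac12|\dot c-\nu|^2$, and $|\dot c-\nu|\ge1/4$ where $\dot x<1/2$. This proves the inequality. The only link between $c$ and $F$ that we used is the vanishing of $\Delta_i$ at the ends.
\end{proof}

We now construct a first bump. It carries a quantity that switches from $0$ to $1$.

\begin{lemma}[Switch]\label{lem:switch}
There are an integer $s_0$, a number $c_0>0$, an $s_0$-bump $\sigma:\R\to\R^3$ with $\dot\sigma=e_0$ outside $[0,1]$, and a real quantity $\vartheta$ of degree at most $s_0$, such that for every compact interval $I\supseteq[0,1]$:
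\begin{enumerate}
\item[(i)] along $\sigma|_I$, $\vartheta$ is nondecreasing, equals $0$ for $t\le0$ and equals $1$ for $t\ge1$;
\item[(ii)] every $s_0$-competitor $c$ of $\sigma|_I$ satisfies
\[
L(c)\ge|I|+c_0\min\{1,\sup\dist(\vartheta,[0,1])\},
\]
where $\vartheta$ is evaluated along $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K:=21$, $N:=88$ and $F(x):=e^{ix}\sin^Nx\,\mathbf 1_{[0,\pi]}(x)\in\mathbb C$. Then $\omega_F\le C|F|^{1/2}$, and $z=F$ solves
\begin{equation}\label{eq:switch}
|z|^{2N+2}=(\im z)^{2N},\quad\im(\bar zz')=|z|^2,\quad(\im z)\re(\bar zz')=N(\re z)|z|^2.
\end{equation}
We take for $\sigma$ the graph $\Gamma_F$, with $\epsilon$ small, and we set $\vartheta(t):=\int_0^t|Z_0|^2dx/\int_\R|F|^2$. After a dilation and arclength parametrization, (i) holds. It remains to prove (ii) for $\Gamma_F|_{[a,b]}$ with $[a,b]\supseteq[0,\pi]$; this also gives minimality. We fix $s_0$ larger than the degrees of the finitely many quantities used below.

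\medskip
\emph{Step 1.} We may assume $L(c)\le L(\Gamma_F|_{[a,b]})+\epsilon^2$. Prolong both paths at both ends by segments of length $10$ in direction $e_0$, and parametrize $c$ by arclength. Then \eqref{eq:small} holds with an absolute constant $A$.

Let $B:=\|Z_0\|_\infty$. The quantity $f:=|Z_0|^{2N+2}-(\im Z_0)^{2N}$ satisfies $\int f^2dx=0$, and it is $C(1+B)^{2N+2}$-Lipschitz by Lemma \ref{lem:graph}(i). Lemma \ref{lem:pen} gives
\[
B^{2N+2}-B^{2N}\le C(1+B)^{2N+2}E,
\]
so $B\le2$ for small $\epsilon$.

Fix $c_1>0$ with $\int(|F|^4-c_1^2|F|^2)>0$. This number equals $\int(|Z_0|^4-c_1^2|Z_0|^2)\,dx$. If $B\le c_1$, the last integrand is nonpositive and the integral is at most $CE$. Hence $B>c_1$ for small $\epsilon$.

\medskip
\emph{Step 2.} Let $\delta:=E^{20}$. Lemma \ref{lem:graph}(ii) gives $z$ solving \eqref{eq:switch} up to errors $O(\delta)$, and $|z(y_0)|\ge c_1/2$ at some point $y_0$. Since $Z_0=0$ on the added segments, \eqref{eq:E} shows that $[y_0-4,y_0+4]\subset(a,b)$.

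Write $\pm z=Re^{i\theta}$ near $y_0$. By the first equation we can choose the sign so that $\theta(y_0)\in(0,\pi)$ and $R/\sin^N\theta=1+O(\delta)$ at $y_0$. Let $J$ be the maximal interval around $y_0$ on which $R>\delta^{1/5}$, $\theta\in(0,\pi)$ and $R/\sin^N\theta\in(\frac12,2)$. On $J$ we have $\sin\theta\ge R/2$, and the other two equations give
\[
|\theta'-1|+\big|\big(\log(R/\sin^N\theta)\big)'\big|\le C\delta/R^4\le C\delta^{1/5}.
\]
So $|J|\le4$ and $R/\sin^N\theta=1+O(\delta^{1/5})$ on $J$. With $\widetilde F:=\pm F(\cdot-y_0+\theta(y_0))$, we get $|z-\widetilde F|\le C\delta^{1/5}$ on $J$. At both ends of $J$ we must have $R=\delta^{1/5}$, with $\theta$ near $0$ at the left end and near $\pi$ at the right end. Since $|F|$ is unimodal, $|\widetilde F|\le C\delta^{1/5}$ outside $J$.

\medskip
\emph{Step 3.} It follows that $\omega_{\widetilde F}(x)|Z_0-\widetilde F(x)|\le C\delta^{1/10}=CE^2$ at all times. By \eqref{eq:E}, this function vanishes outside a time interval of bounded length. Lemma \ref{lem:graph}(iii), applied to $\widetilde F$, yields $L(c)\ge L(\Gamma_F|_{[a,b]})+E/64$. Finally, $\vartheta$ goes from $0$ to $1$ along $c$ and its negative variation is at most $CE$. Hence $\dist(\vartheta,[0,1])\le CE$.
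\end{proof}

Two switches turn a compact minimizer with straight ends into a bump.

\begin{lemma}[Extension]\label{lem:ext}
Let $p:\R\to\R^r$ have unit speed, with $\dot p=e$ outside $[1,T-1]$, where $T\ge2$. Assume that $p|_{[0,T]}$ is $s$-minimizing and $\Del(p)\le c_0/2$. Then
\[
t\mapsto(p(t),\sigma(t),\sigma(t-T+1))
\]
is $(2s_0+1)s$-minimizing on $\R$.
\end{lemma}

\begin{proof}
Work on a compact interval $I\supseteq[0,T]$. Let $\vartheta_1,\vartheta_2$ be the quantity $\vartheta$ for the second and the third factor, and let $\chi:=(\vartheta_1-\vartheta_2)^2$. Along our path, $\chi$ takes values in $[0,1]$, vanishes outside $[0,T]$ and equals $1$ on $[1,T-1]$. So $\int\chi\,dp$ is, up to translation and reparametrization, a subarc of $p|_{[0,T]}$ with delay $\Del(p)$.

Let $(q,c_1,c_2)$ be a $(2s_0+1)s$-competitor, and now evaluate $\vartheta_i$ and $\chi$ along it. The iterated integrals of $\int\chi\,dq$ of order at most $s$ have degree at most $(2s_0+1)s$. So this path has the same signature $S_s$ as the above subarc, and $\Del(p)\le\|\chi\|_\infty\Del(q)$.

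With $d_i:=\sup\dist(\vartheta_i,[0,1])$ we have $\|\chi\|_\infty\le(1+d_1+d_2)^2$. Hence
\[
L(q)-|I|=\Del(q)-\Del(p)\ge-2\Del(p)\big(\min\{1,d_1\}+\min\{1,d_2\}\big).
\]
By Lemma \ref{lem:switch}, $L(q)+L(c_1)+L(c_2)\ge3|I|$. The Cauchy--Schwarz inequality gives $L(q,c_1,c_2)\ge\sqrt3\,|I|$.
\end{proof}

\section{Chains of bumps, checkpoints and clocks}\label{sec:chain}

Fix a $j$-bump $\kappa$ in $\R^r$. After translating and rescaling, $\kappa(t)=te$ for $t\le1$ and $\dot\kappa=e$ for $t\ge2$. Put $\lambda:=\Del(\kappa)\le2$. For $g\in\F_{r,j}$, let $\xi(g)$ be the $e$-coordinate of its first layer and let $\Lambda(g):=g\exp(\R e)$.

The lift of $\kappa$ with value $1$ at $t=0$ comes in along $\Lambda(1)$ and leaves along $\Lambda(g_*)$, for a unique $g_*$ with $\xi(g_*)=0$. For all $g$ and all $\rho>0$,
\begin{equation}\label{eq:lines}
\text{every path with a lift from $\Lambda(g)$ to $\Lambda(g\,\delta_\rho g_*)$ has delay at least $\lambda\rho$.}
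\end{equation}
Indeed, we can assume $g=1$ and $\rho=1$. Adding long segments in direction $e$ at both ends does not change the delay, and it produces a competitor of an arc of $\kappa$.

\begin{definition}\label{def:chain}
A \emph{chain} consists of positive numbers $\rho_n,\mu_n$, open intervals $I_n\subset(4\rho_n,\rho_{n-1}/2)$, where $n\ge1$ and $\rho_0:=1$, and a $1$-Lipschitz function $\phi:\R\to[0,1]$ vanishing outside $\bigcup_nI_n$. We require that $\phi\ge\mu_n$ on a subinterval $I_n'\subset I_n$ of length $\mu_n$, and that
\[
\mu_{n+1}\le\mu_n/2,\qquad\rho_n\le\mu_n^{6j^2},\qquad\rho_{n+1}/\rho_n\to0.
\]
\end{definition}

Given a chain, let $\lambda_n:=\lambda\sum_{i>n}\rho_i\le\rho_n$. Define $p:\R\to\R^r$ by $p(0)=0$ and
\[
\dot p(t):=\dot\kappa\Big(\frac{t-\lambda_n}{\rho_n}\Big)\ \text{ if }t-\lambda_n\in[\rho_n,2\rho_n]\text{ for some }n\geq1,\qquad\dot p(t):=e\ \text{ otherwise}.
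\]
Then $p(\rho_n\,\cdot)/\rho_n\to\kappa$, so $\kappa$ is a tangent of $p$ at $0$. The $n$-th copy of $\kappa$ starts when $\ang{p,e}=\rho_n$. Hence, for $t\in[3\rho_n,\rho_{n-1}]$, the lift of $p$ with value $1$ at $t=0$ lies on $\Lambda(g^{(n)})$, where
\begin{equation}\label{eq:gn}
g^{(n)}=g^{(n+1)}\,\delta_{\rho_n}g_*,\qquad\xi(g^{(n)})=0,\qquad|g^{(n)}-1|\le C\rho_n.
\end{equation}
For $1\le w\le j$, the \emph{checkpoint functions} on $\R\times\F_{r,j}$ are
\[
f_w(x,G):=\phi(x)^w\,\big(\exp(-\xi(G)e)\,(g^{(n)})^{-1}G\big)_w\qquad\text{for }x\in I_n,
\]
and $f_w:=0$ for $x\notin\bigcup_nI_n$. They vanish when $x\in I_n$ and $G\in\Lambda(g^{(n)})$.

\begin{lemma}[Checkpoints]\label{lem:check}
For every $A>0$ there is $\mu_*=\mu_*(\kappa,A)>0$ such that the following holds for all chains with $\mu_1\le\mu_*$. Let $x$ and $q$ be $2$-Lipschitz on $[0,T]$, $T\le4$, with $x(0)=-1$ and $x(T)=2$. Let $G$ be the lift of $q$ with $G(0)=\exp(-e)$. If
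\begin{equation}\label{eq:check}
\int|f_w(x,G)|^2dx\le AE^{2j+1}\qquad\text{for }1\le w\le j,
\end{equation}
then $\Del(q)\ge\Del(p)-E/100$.
\end{lemma}

\begin{proof}
Constants depend only on $\kappa$, $j$ and $A$.

\emph{Step 1.} Let $B:=\max_w\|f_w\|_\infty^{1/w}$. While $x\in I_n$, the element $u:=\exp(-\xi(G)e)(g^{(n)})^{-1}G$ is bounded and solves $du=u\,dq-eu\,d\xi$. Thus $|\dot u_w|\le C|u_{w-1}|$, where $u_0=1$. Since $\phi^{w-1}|u_w|=|f_w|^{(w-1)/w}|u_w|^{1/w}$, we get
\[
|\dot f_w|\le C\phi^{w-1}(|u_w|+|u_{w-1}|)\le CB^{w-1}.
\]
As $f_w$ is continuous and vanishes at all other times, it is $CB^{w-1}$-Lipschitz. For the index $w$ that realizes $B$, Lemma \ref{lem:pen} gives $B^{2w+1}\le C(E^{2w+1}+EB^{2w})$. Hence $B\le CE$. The same lemma then gives $\int|f_w|^2dt\le CE^{2w+1}$ for every $w$.

\medskip
\emph{Step 2.} Consider the times at which $x\in I_n'$ and $x$ has not yet reached the right end of $I_n'$. They form a set of measure at least $\mu_n/2$. By Step 1, it contains a time $\tau_n$ at which $\sum_wE^{-2w}|f_w|^2\le CE/\mu_n$. We have $\tau_{n+1}<\tau_n$ and
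\[
|u_w(\tau_n)|\le CE^w(E/\mu_n^{3j})^{1/2}.
\]
Let $\theta\in(0,1)$, and let $m\ge0$ be the number of indices $n$ with $E\le\theta\mu_n^{3j}$. For $n\le m$,
\[
d_n:=\dist(G(\tau_n),\Lambda(g^{(n)}))\le d(1,u(\tau_n))\le CE(E/\mu_n^{3j})^{1/(2j)}.
\]
Summing a geometric series, $\sum_{n\le m}d_n\le C\theta^{1/(2j)}E$.

\medskip
\emph{Step 3.} By \eqref{eq:gn}, $\dist(G(0),\Lambda(g^{(m+1)}))\le C\rho_{m+1}^{1/j}$. Apply \eqref{eq:lines} to $q$ on $[0,\tau_m]$, $[\tau_m,\tau_{m-1}],\dots,[\tau_2,\tau_1]$, after joining the ends of each lifted piece to the relevant lines by shortest curves. Since $\Del(p)=\lambda\sum_n\rho_n$, we obtain
\[
\Del(q)\ge\Del(p)-C\theta^{1/(2j)}E-C\rho_{m+1}^{1/j}.
\]
This is also true for $m=0$. By the choice of $m$, $\rho_{m+1}^{1/j}\le\mu_{m+1}^{6j}\le\mu_1E/\theta$. We conclude by choosing first $\theta$ and then $\mu_*$ small.
\end{proof}

In a smooth structure, \eqref{eq:check} can be imposed through extra coordinates. In a Carnot group only polynomial constraints are available. We therefore generate $\phi$ and the $g^{(n)}$ by a polynomial differential system, the \emph{clock}. Its degree must be $O(j)$, and its stability exponent must be independent of $j$.

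Let $K:=32j+17$, $N:=2K+3$ and $D:=6j^2(N+2)$. Let $V(x):=c_Nx^N(1-x)^N$, normalized so that $\int_0^1V=1$. Define
\[
U:=V\mathbf 1_{[0,1]},\qquad X(x):=\int_0^xU,\qquad\zeta:=Xe^{i\log X},\qquad\psi:=(\im\zeta)^{N+1},
\]
with $\zeta=0$ where $X=0$. The function $\psi$ is positive and unimodal on each of the intervals
\[
J_m:=\{e^{-(m+1)\pi}<X<e^{-m\pi}\},\qquad m\ge0,
\]
and it vanishes elsewhere. For a set $\cB$ of nonnegative integers, let $\psi_\cB:=\psi\sum_{m\in\cB}\mathbf 1_{J_m}$ and $\Psi_\cB(x):=\int_0^x\psi_\cB U$.

Take $\cA=\{m_1<m_2<\cdots\}$ and $\cA':=\cA-1$, and set
\[
\rho_n:=e^{-\pi Dm_n},\qquad\mu_n:=e^{-\pi(N+2)m_n},\qquad I_n:=J_{m_n-1},\qquad\phi:=\psi_{\cA'}.
\]
These data form a chain if $m_1$ is large and $m_n$ grows fast enough. Indeed, $X$ is Lipschitz, so $\inf I_n\ge ce^{-\pi m_n}$, and $\phi\ge ce^{-\pi(N+1)m_n}$ on a subinterval of length $ce^{-\pi m_n}$. Moreover $\sup J_m\to0$ as $m\to\infty$, and $\psi'(x)\to0$ as $x\to0$.

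For $H=H_1+\dots+H_j$ with $H_w\in\f_w$, let $g:\R\to\F_{r,j}$ solve
\[
g'=g\,\Omega,\qquad g(0)=1,\qquad\Omega:=\psi_\cA U\sum_{w=1}^jX^{Dw-N-2}H_w.
\]
On $J_m$, $m\in\cA$, this equation reads $dg=g\sin^{N+1}(\log X)\,\delta_{X^D}(H)\,dX/X$. So the increment of $g$ across $J_m$ is $\delta_{e^{-\pi Dm}}\Theta(H)$, where $\Theta(H)$ does not depend on $m$ or $\cA$. The $w$-th layer of $\log\Theta(H)$ is a positive multiple of $H_w$ plus a function of $H_1,\dots,H_{w-1}$. We can therefore fix $H$ with $\Theta(H)=g_*$. By \eqref{eq:gn}, $g=g^{(n)}$ on $I_n$. Put $\mathsf b:=g^{-1}$.

The \emph{basic functions} are $U$, $X$, $\re\zeta$, $\im\zeta$, $\psi_\cA$, $\psi_{\cA'}$, $\Psi_\cA$, $\Psi_{\cA'}$ and the tensor coordinates of $\mathsf b$. Let $F$ be the vector of all monomials of degree $1,\dots,Dj$ in the basic functions. It is constant on $(-\infty,0]$ and on $[1,\infty)$. It is bounded in $C^{2K+2}$ independently of $\cA$, because $U\in C^{N-1}$, $\zeta\in C^N$, and $\psi$ vanishes together with its first $N$ derivatives at each of its zeros.

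The function $F$ solves the following system $P(x,F,F')=0$. First, each component of degree at least $2$ equals the product of two components of lower degree. Second, for $\cB\in\{\cA,\cA'\}$,
\begin{align}
U(U-V(x))&=0,&X'&=U,\label{eq:c1}\\
|\zeta|^2&=X^2,&X\zeta'&=(1+i)U\zeta,\label{eq:c2}\\
\psi_\cB\big(\psi_\cB-(\im\zeta)^{N+1}\big)&=0,&\Psi_\cB'&=\psi_\cB U,\label{eq:c3}
\end{align}
and $\mathsf b'=-\Omega\mathsf b$. Here every monomial in the basic functions is read as a single component of $F$. Thus $P$ is independent of $\cA$, is at most quadratic in $(F,F')$, and has degree at most $2N$ in $x$. Its weighted degree is at most $6K+8$.

\begin{lemma}[Stability of the clock]\label{lem:clock}
Let $z$ be $A$-Lipschitz on an interval $J$ with $[-1,2]\subseteq J\subseteq[-2,3]$. Assume that $z(-1)=F(-1)$, $|z(2)-F(2)|\le\delta$ and $|P(\cdot,z,z')|\le\delta$ a.e., where $\delta>0$. Then $|z-F|\le C\delta^{1/16}$, with $C$ independent of $\cA$.
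\end{lemma}

\begin{proof}
We may assume $\delta$ small. We mark the components of $z$ with a tilde. By the product relations, each of them is within $C\delta$ of the corresponding monomial in the basic ones. So it suffices to estimate the basic components.

By \eqref{eq:c1}, at each point $|\widetilde U|\le\eta$ or $|\widetilde U-V|\le\eta$, where $\eta=C\delta^{1/2}$. By continuity, the same alternative holds throughout each of the three components of $\{|V|>2\eta\}$. The values at $-1$ and $2$ select the first alternative on the outer components. The condition $\widetilde X(2)=1+O(\delta)$ then selects the second on the middle one. Hence $|\widetilde U-U|+|\widetilde X-X|\le C\delta^{1/2}$.

Where $X\le\delta^{1/4}$, the first equation in \eqref{eq:c2} gives $|\widetilde\zeta-\zeta|\le C\delta^{1/4}$. Elsewhere the second gives $|(\widetilde\zeta/\zeta)'|\le C\delta^{1/2}/X^2$. Integrating from $x=2$ and using the monotonicity of $X$, we get $|\widetilde\zeta-\zeta|\le C\delta^{1/2}/X\le C\delta^{1/4}$ there as well.

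Now \eqref{eq:c3} gives $|\widetilde\psi_\cB(\widetilde\psi_\cB-\psi)|\le C\delta^{1/4}$. Since $\psi$ is unimodal on each $J_m$, the argument used for $U$ provides a set $\cB^*$ with $|\widetilde\psi_\cB-\psi_{\cB^*}|\le C\delta^{1/8}$. Therefore $|\Psi_{\cB^*}(2)-\Psi_\cB(2)|\le C\delta^{1/8}$. The numbers $\int_{J_m}\psi U=ce^{-\pi(N+2)m}$ form a geometric sequence with ratio less than $1/3$. So if $m$ is the least integer belonging to exactly one of $\cB$ and $\cB^*$, then $e^{-\pi(N+2)m}\le C\delta^{1/8}$ and
\[
|\psi_{\cB^*}-\psi_\cB|\le e^{-\pi(N+1)m}\le C\delta^{1/16}.
\]
The estimates for $\widetilde\Psi_\cB$ and $\widetilde{\mathsf b}$ follow by integration and Gronwall's inequality.
\end{proof}

A \emph{suspension} of $\kappa$ is a path of the form $t\mapsto(\kappa(\alpha t),tv)$, with $\alpha>0$ and $v$ a vector, up to an isometry.

\begin{proposition}\label{prop:up}
There is an absolute integer constant $C_1$ such that, for every $j$-bump $\kappa$ normalized as above, some $C_1j$-bump has a suspension of $\kappa$ among its tangents.
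\end{proposition}

\begin{proof}
All constants below are independent of $\epsilon$ and $\cA$. We first choose $\epsilon$ small. We then choose $\cA$ so that $\Del(p)\le\epsilon^2$ and $\mu_1$ is small enough for Lemma \ref{lem:check}.

\medskip
\emph{Step 1.} Let $\Gamma(t)=\Gamma_F(x_*(t))$ be the arclength parametrization with $x_*(0)=0$, and let $T:=L(\Gamma_F|_{[-1,2]})=3+O(\epsilon^2)$. For $t\ge0$ we have $t/2\le x_*(t)\le t$. So $x_*(t)\in I_n$ implies $t\in(4\rho_n,\rho_{n-1})$, and all the $f_w$ vanish along $(\Gamma,p)$.

We claim that $(\Gamma,p)$ is $s$-minimizing on $[-1,T-1]$, where $s:=12K+17\le605j$. Otherwise there is an $s$-competitor $(c,q)$ on $[0,T]$ with constant speed less than $\sqrt2$. Since $\frac12\int(|\dot q|^2+1)\ge L(q)=T-\Del(p)+\Del(q)$, we get
\begin{equation}\label{eq:energy}
\frac12\int(|\dot c|^2+1)\,dt<T+\Del(p)-\Del(q).
\end{equation}
The left side equals $3+\frac12\int|\dot c-e_0|^2$, so \eqref{eq:small} holds. By \eqref{eq:E}, $x$ stays in $[-2,3]$. Lemmas \ref{lem:graph}(ii) and \ref{lem:clock} give
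\begin{equation}\label{eq:track}
|Z_0-F(x)|\le CE^{(K-1)/16}=CE^{2j+1}.
\end{equation}

\emph{Step 2.} Since $\mathsf b=(g^{(n)})^{-1}$ on $I_n$, we can write
\[
|f_w(x,G)|^2=\sum_{\alpha,\beta}(\phi^{2w}\mathsf b_\alpha\mathsf b_\beta)(x)\,Q_{w\alpha\beta},
\]
where the $\mathsf b_\alpha$ are the coordinates of $\mathsf b$ and the $Q_{w\alpha\beta}$ are bounded quantities of degree at most $2j$ in $q$. Each coefficient is a component of $F$. Replace it by the corresponding component of $Z_0$. We obtain a quantity of degree at most $K+1+2j$ that vanishes along $(\Gamma,p)$, so its integral in $dx$ vanishes along $(c,q)$.

By \eqref{eq:track}, condition \eqref{eq:check} holds, and Lemma \ref{lem:check} shows that the right side of \eqref{eq:energy} is at most $T+E/100$. By Lemma \ref{lem:graph}(iii), the left side is at least $T+E/32-CE^{2j+1}$. Since $E\le C\epsilon^2$, this is a contradiction.

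\medskip
\emph{Step 3.} The path $(\Gamma,p)$ has velocity $(e_0,e)$ during the first and the last unit of time. Its delay with respect to $(e_0,e)/\sqrt2$ is $O(\epsilon^2)$. After reparametrization by arclength, Lemma \ref{lem:ext} applies and yields a $605(2s_0+1)j$-bump. All its factors other than $p$ are of class $C^1$, and $\kappa$ is a tangent of $p$. So one of its tangents is a suspension of $\kappa$.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:half}]
Let $j:=m+1$ and $t_0:=t$. In the first case, restrict $\gamma$ to a short arc inside a chart and multiply the $X_i$ by a cut-off function equal to $1$ near this arc. The brackets of length at most $2j$ span $\R^n$ at $x_0$. Hence $V_{2j}=\R^n$, and Proposition \ref{prop:half} applies.

Now let $M$ be a Carnot group with Lie algebra $\mathfrak g_1\oplus\dots\oplus\mathfrak g_{2j+1}$, where the last layers may be zero. Passing to a Carnot subgroup, we may assume that the values $h(a)$ at Lebesgue points span $\mathfrak g_1$. This is harmless, because by orthogonal projection a path that is $m$-minimizing in a subspace is $m$-minimizing in $\R^r$. Identify $M$ with $\R^n$ and cut off the fields away from $\gamma$.

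The space $V_{2j}$ contains the values at $x_0$ of the first $2j$ layers. For $Y\in\mathfrak g_{2j}$ the field $[h(a),Y]$ is central, so $[h(a),Y](x_0)=[h(a),Y]^a(x_0)$. This vector lies in $V_{2j}$ by Lemma \ref{lem:V}(i). Such fields span $\mathfrak g_{2j+1}$. Thus again $V_{2j}=\R^n$, and Proposition \ref{prop:half} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Let $n_l:=5\cdot2^l-3$, so that $n_0=2$ and $n_l=2n_{l-1}+3$. By Theorem \ref{thm:half}, every tangent of $\ugamma$ at $t$ has unit speed and is $n_{k-1}$-minimizing. By the same theorem in $\F_{r,n_l}$, every tangent of an $n_l$-minimizing path with unit speed has unit speed and is $n_{l-1}$-minimizing. So every $k$-fold tangent lifts to an isometric embedding of $\R$ into $\F_{r,2}$. In a sub-Riemannian Carnot group of step $2$, every isometric embedding of $\R$ is a left translate of a horizontal one-parameter subgroup; see \cite[Section 5.2]{HL23} or \cite{Hak}. Its trace is therefore a line.
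\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Say that a path has \emph{depth at least $k$} if one of its $k$-fold tangents is not a line, a $0$-fold tangent being the path itself. This property is preserved by translations and rescalings. It is also inherited by suspensions, since if $\kappa'$ is a tangent of $\kappa$, then $(\kappa'(\alpha t),tv)$ is a tangent of $(\kappa(\alpha t),tv)$.

\medskip
(i) The path $\sigma$ is an $s_0$-bump of depth at least $0$. Applying Proposition \ref{prop:up} $k$ times, we obtain a $C_1^ks_0$-bump of depth at least $k$. Its lift to the free Carnot group of that step is the required minimizer.

\medskip
(ii) Given $k\ge1$, let $j$ be the least integer for which there is a $j$-bump $\kappa$ of depth at least $k$. It exists by (i), and $j>5\cdot2^k-3$ by Theorem \ref{thm:log}. So it suffices to prove the statement for $m=j-1$.

\emph{Step 1.} Normalize $\kappa$ as in Section \ref{sec:chain}. We build a chain with $\mu_1\le\mu_*(\kappa,2\cdot30^{2j})$ by induction. Given $\rho_{n-1}$, choose $I_n$ with closure in $(0,\rho_{n-1}/2)$, and a nonzero $\phi_n\in C_c^\infty(I_n)$ with $\phi_n\ge0$ and $\|\phi_n\|_{C^n}\le2^{-n}$. Then choose $\mu_n$ small, and finally $\rho_n$ small. With $\phi:=\sum_n\phi_n$, the functions $f_w$ are smooth.

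On $M:=\R\times\F_{r,j}\times\R^j\times\R^{j+1}$, with coordinates $(x,G,v,y)$, take the left-invariant generators of $\F_{r,j}$, the fields $\partial_{v_1},\dots,\partial_{v_j}$, and
\[
X_0:=\partial_x+|v|^2\partial_{y_0}+\sum_{w=1}^j\big(|f_w(x,G)|^2+v_w^{2j}\big)\partial_{y_w}.
\]
We have $(\operatorname{ad}\partial_{v_w})^{2j}X_0=(2j)!\,\partial_{y_w}$, and $(\operatorname{ad}\partial_{v_1})^2X_0=2\partial_{y_0}$ modulo $\partial_{y_1}$. So the step is everywhere at most $2j+1=2m+3$.

\medskip
\emph{Step 2.} Let $\gamma$ be the curve on $[-1,2]$ for which $x=t$, $G$ is the lift of $p$ with $G(0)=1$, and $v=0$, $y=0$. It is horizontal, because the $f_w$ vanish along it, and it has speed $\sqrt2$.

Suppose that a shorter curve has the same end-points. Parametrize it on $[0,3]$ with constant speed less than $\sqrt2$, and let $(x,q,v)$ be its trace. The coordinate $y_0$ gives $\int|v|^2dx=0$, so $|v|\le30E$ by Lemma \ref{lem:pen}. The coordinates $y_w$ then give
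\[
\int|f_w|^2dx=-\int v_w^{2j}\,dx\le2E(30E)^{2j}.
\]
By Lemma \ref{lem:check}, $L(q)\ge3-E/100$. Therefore
\[
6>\frac12\int(\dot x^2+1)\,dt+\frac12\int(|\dot q|^2+1)\,dt\ge3+\frac E8+L(q)\ge6,
\]
which is absurd. So $\gamma$ is a length minimizer.

Once $\gamma$ is parametrized by arclength, its trace has a tangent that is a suspension of $\kappa$ with unit speed. If this tangent were $(j-1)$-minimizing, it would be a $(j-1)$-bump of depth at least $k$, contrary to the choice of $j$.
\end{proof}

\end{document}
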